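# CIMGS: A SHORT PROOF OF EXISTENCE AND EQUIVALENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Gallivan, and Bramley proved that, in exact arithmetic, their compressed incomplete modified Gram–Schmidt (CIMGS) factorization of $A^TA$ exists for every $A$ of full column rank and every drop set. They also proved that it gives the same triangular factor as incomplete modified Gram–Schmidt (IMGS) applied to $A$ and, under a condition on the drop set alone, the same factor as incomplete Cholesky (IC) factorization. We obtain all three statements from one formula. If $A=QR$ is the IMGS factorization and $N$ is the strictly upper triangular part of $Q^TQ$, then the entries dropped by CIMGS form the matrix $NR$. No reduced matrices are compared or shown to be positive definite. Short proofs of their rounding error bound, for sufficiently well conditioned matrices, and of their results for M-matrices are also given.

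**Key words.** incomplete Cholesky factorization, incomplete Gram–Schmidt factorization, preconditioner, sparsity pattern, M-matrix

**AMS subject classifications.** 65F08, 65F25, 65F50, 65G50

## 1. Introduction

A least squares problem whose matrix $A\in\mathbb R^{m\times n}$ has full column rank leads to the symmetric positive definite matrix $B=A^TA$. Every symmetric positive definite matrix has this form. A sparse triangular preconditioner can be computed either by incomplete orthogonalization of $A$ or by incomplete elimination on $B$. In both cases the entries in a prescribed *drop set* $P\subseteq P_n=\{(j,k):1\le j<k\le n\}$ are discarded. The usual elimination method, IC [4], can break down on a nonpositive pivot.

Wang, Gallivan, and Bramley [11] connected the two approaches through the CIMGS algorithm. Their main result, which comprises Theorems 1, 2, 6, and 7 of [11], concerns exact arithmetic and has two parts. First, for every $P$, IMGS on $A$ and CIMGS on $B$ complete and give the same triangular factor. Second, IC also completes and gives that factor, provided that for all $i<j<k$,

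$$
\text{if exactly one of }(i,j),\ (i,k)\text{ lies in }P,\text{ then }(j,k)\in P. \tag{C}
$$

The proof in [11] begins with the existence of IMGS. An induction on $n$ then matches the reduced matrices of IMGS and CIMGS. A second induction compares CIMGS with IC. Here the reduced matrices differ, so the argument needs two preliminary observations and an auxiliary factorization, in which IC is applied to a reduced matrix of CIMGS.

Another approach views the CIMGS update as Tismenetsky's scheme [8], in which each reduced matrix is a Schur complement plus a positive semidefinite matrix; see Kaporin [3] and Scott and Tůma [6]. That induction proves that CIMGS exists, but it leaves the two equivalences to be proved separately.

We instead write down a solution of the equations that CIMGS solves. One matrix multiplication and one orthogonality relation verify it, giving existence and equivalence with IMGS together. Under (C), the same equations contain those of IC.

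The ingredients have earlier sources. The form (2) of the equations below belongs to the Tismenetsky–Kaporin theory [8, 3] and appears, with a rounding term, in [11, Theorem 3]. The triangular splitting of $Q^TQ$ and the product $NR$ come from Björck's rounding error analysis of complete modified Gram–Schmidt [1]. The splitting also underlies Ruhe's Gauss–Seidel interpretation of that method [5, 7]. Our contribution is to identify $NR$, in the incomplete case, with the matrix of dropped entries and to base the proof on this. The thesis [9] and the report [10] contain related work. We have not consulted them, and our comparisons do not cover their proofs.

Section 2 proves the first part of the main result and section 3 the second. Section 4, on which they do not depend, treats the remaining theorems of [11]. No result from the references is used in any proof.

## 2. The algorithms and their common factor

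Call a position $(j,k)$ with $j\le k$ *retained* if it is not in $P$. Diagonal positions are always retained. Arithmetic is exact except in section 4.1. IMGS overwrites the columns $a_1,\dots,a_n$ of $A$, and CIMGS overwrites the upper triangle of $B$.

**Algorithm IMGS.** For $i=1,\dots,n$:

1. Set $r_{ii}=\|a_i\|_2$ and $q_i=a_i/r_{ii}$.
2. For $k>i$, set $r_{ik}=q_i^Ta_k$ if $(i,k)$ is retained, and $r_{ik}=0$ otherwise.
3. For $k>i$, replace $a_k$ by $a_k-q_ir_{ik}$.

**Algorithm CIMGS.** For $i=1,\dots,n$:

1. Stop with a breakdown unless the pivot $b_{ii}$ is positive.
2. Set $s_{ii}=\sqrt{b_{ii}}$, and $s_{ik}=b_{ik}/s_{ii}$ for $k>i$.
3. For $i<j\le k$, replace $b_{jk}$ by $b_{jk}-s_{ij}s_{ik}$ if $(i,j)$ **or** $(i,k)$ is retained.

Split the upper triangular matrix $S$ as $R+U$, where $R$ holds the retained entries and $U$ the entries in $P$. The output of CIMGS is $R$. As in [11], IC is the same algorithm with **and** in place of **or**.

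From now on $b_{jk}$ denotes an entry of the original matrix. Let $w_{ijk}=1$ if the update in line 3 is performed, and $w_{ijk}=0$ otherwise. Both CIMGS and IC simply solve

$$
s_{jj}s_{jk}=b_{jk}-\sum_{i<j}w_{ijk}\,s_{ij}s_{ik},\qquad j\le k, \tag{1}
$$

one row at a time. Once the earlier rows are known, the equation with $k=j$ says that the pivot is $s_{jj}^2$, and the others determine the rest of row $j$. Thus *if (1) has a solution with positive diagonal, the algorithm completes and computes that solution.*

For CIMGS we have $w_{ijk}s_{ij}s_{ik}=s_{ij}s_{ik}-u_{ij}u_{ik}$ and $u_{jj}=0$. Hence (1) says $B=S^TS-U^TU$, that is,

$$
B=R^TR+R^TU+U^TR. \tag{2}
$$

It therefore suffices to exhibit upper triangular matrices $R$ and $U$ satisfying (2), where $R$ has positive diagonal and vanishes on $P$, and $U$ vanishes outside $P$.

**THEOREM 1.** *Let $A\in\mathbb R^{m\times n}$ have rank $n$, and let $P\subseteq P_n$. Then IMGS completes and gives $A=QR$, with $Q$ of rank $n$ and $R$ upper triangular with positive diagonal. CIMGS applied to $B=A^TA$ with the same $P$ completes and returns the same $R$. Its matrix of dropped entries is $U=NR$, where $N$ is the strictly upper triangular part of $Q^TQ$.*

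*Proof.* IMGS performs only elementary column operations, so its columns remain independent and every $r_{ii}$ is positive. After step $i$, column $k>i$ equals

$$
a_k^{(i)}=\sum_{l>i}q_lr_{lk},
$$

since the later steps subtract these terms in turn until only $q_kr_{kk}$ remains. The case $i=0$ is $A=QR$.

The columns of $Q$ are unit vectors, so $Q^TQ=I+N+N^T$. Define the strictly upper triangular matrix $U=NR$. Then

$$
B=R^T(I+N+N^T)R=R^TR+R^TU+U^TR,
$$

which is (2). For $i<k$,

$$
u_{ik}=\sum_{l>i}(q_i^Tq_l)\,r_{lk}=q_i^Ta_k^{(i)}. \tag{3}
$$

This is zero when $(i,k)$ is retained, because step $i$ has just made column $k$ orthogonal to $q_i$. So $U$ vanishes outside $P$, while $R$ vanishes on $P$ by construction. □

This proves Theorems 1 and 2 of [11].

## 3. The connection with IC

For IC we have $w_{ijk}s_{ij}s_{ik}=r_{ij}r_{ik}$, so at the retained positions (1) reads

$$
b_{jk}=(R^TR)_{jk}. \tag{4}
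$$

These equations involve only $R$, include every pivot equation, and determine $R$ row by row. It remains to see that the cross terms of (2) vanish at these positions.

**THEOREM 2.** *Let $B\in\mathbb R^{n\times n}$ be symmetric positive definite, and let $P\subseteq P_n$ satisfy* (C). *Then IC completes and returns the same factor as CIMGS with the same $P$.*

*Proof.* Write $B=A^TA$ and take $R$ and $U$ from Theorem 1. For a retained position $(j,k)$, equation (2) gives

$$
b_{jk}-(R^TR)_{jk}=\sum_{i\le j}(r_{ij}u_{ik}+u_{ij}r_{ik}).
$$

A nonzero term requires exactly one of $(i,j)$ and $(i,k)$ to lie in $P$. This is impossible if $i=j$ or $j=k$, and (C) excludes it if $i<j<k$. Hence $R$, which has positive diagonal, solves (4). □

This proves Theorems 6 and 7 of [11] and completes the proof of the main result.

Theorem 2 alone can also be proved without Gram–Schmidt. Fix $k$ and let $J=\{j\le k:(j,k)\text{ is retained}\}$. For $j\in J$ and $i<j$, the position $(i,j)$ is retained exactly when $i\in J$. This is the definition of $J$ if $j=k$, and it follows from (C) if $j<k$. Therefore, on the principal submatrix $B[J,J]$, step $i$ of either IC or CIMGS is an ordinary Cholesky step if $i\in J$, and does nothing otherwise. On reaching step $k$, both algorithms thus find the last Cholesky pivot of $B[J,J]$, which is positive. Both return, in the rows $J$ of column $k$, the last column of its upper triangular Cholesky factor.

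We claim no priority for this second argument, which may overlap with [10]. For hierarchical patterns, Jurek and Katzfuss [2, Proposition 3] give a closely related description of IC through Gaussian conditional distributions.

## 4. Further properties

### 4.1. Rounding errors

For $i<k$, equation (3) gives $s_{ik}=r_{ik}+u_{ik}=q_i^Ta_k^{(i-1)}$. Each earlier step either leaves column $k$ alone or projects it orthogonally, so its norm does not increase. Thus exact CIMGS on any symmetric positive definite matrix satisfies

$$
s_{ik}^2\le b_{kk},\qquad i<k. \tag{5}
$$

This bound yields Theorem 3 of [11] with explicit constants. We assume that each arithmetic operation and square root has relative error at most $\mu$.

**THEOREM 3.** *Let $B\in\mathbb R^{n\times n}$ be symmetric positive definite, let $P\subseteq P_n$, and put $c=4n^2(n+2)$. If $2c\mu\,\kappa_2(B)\le1$, then floating point CIMGS completes, and the computed matrices satisfy*

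$$
(R+U)^T(R+U)=B+U^TU+E,\qquad \|E\|_2\le c\mu\|B\|_2 .
$$

*Proof.* Put $\beta=\|B\|_2$ and $\varepsilon=4n(n+2)\mu\beta$. Call a symmetric matrix $E$ *small* if all $|e_{jk}|\le\varepsilon$. Such a matrix satisfies $\|E\|_2\le c\mu\beta\le\lambda_{\min}(B)/2$. Hence $B+E$ is positive definite, with diagonal entries at most $2\beta$.

Suppose the first $j-1$ computed rows of $S$ are those of exact CIMGS on $B+E$ for some small $E$. This remains true when we choose new values, bounded by $\varepsilon$, for the entries $e_{jk}=e_{kj}$ with $k\ge j$. By (5), the absolute values of the terms on the right of (1) sum to at most $2n\beta$. Subjecting each term to at most $n+2$ roundings changes that side by at most

$$
\big((1+\mu)^{n+2}-1\big)\,2n\beta\le\varepsilon,
$$

since $(n+2)\mu\le1/2$.

The computed pivot involves at most $n$ roundings per term. It is therefore the exact $j$th pivot of $B+E$ for some small $E$, and so it is positive by Theorem 1. The square root or division contributes at most two more rounding factors to $s_{jj}s_{jk}$. Hence the entries $e_{jk}$, $k\ge j$, can be chosen so that $E$ is small and all of row $j$ is exact for $B+E$. After $n$ rows, (2) holds for $B+E$. □

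### 4.2. M-matrices

A symmetric positive definite matrix is an M-matrix when its off-diagonal entries are nonpositive. Matrix inequalities below are entrywise. The next statement contains Theorems 5, 8, and 4 of [11], in that order.

**THEOREM 4.** *Let $B=A^TA$ be a positive definite M-matrix.*

(a) *If $P\subseteq P'\subseteq P_n$, the corresponding CIMGS factors satisfy $R\le R'$.*

(b) *For any common drop set, $R_{\rm CHOL}\le R_{\rm CIMGS}\le R_{\rm IC}$, where $R_{\rm CHOL}$ is the complete Cholesky factor.*

(c) *For any drop set, IMGS gives $Q^TQ=I-F$, where $F\ge0$ has zero diagonal and spectral radius less than one. In particular, this splitting is regular.*

One comparison for (1), in the spirit of [4], covers all the algorithms involved.

**LEMMA 4.1.** *For such a $B$, the system (1) has a solution $S$ with positive diagonal and nonpositive off-diagonal entries for every choice of weights $w_{ijk}\in\{0,1\}$. If $w\ge w'$, the solutions satisfy $S\le S'$.*

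*Proof.* Let $w\ge w'$, and assume first that $S$ exists. Denote the right sides of (1) by $t_{jk}$ and $t'_{jk}$. Suppose that the rows $i<j$ of $S'$ exist and satisfy $s_{ik}\le s'_{ik}\le0$ for $k>i$. Then $t_{jk}\le t'_{jk}\le b_{jk}$ for $k\ge j$. Taking $k=j$ shows that row $j$ of $S'$ exists and $0<s_{jj}\le s'_{jj}$. For $k>j$ we have $b_{jk}\le0$, and so

$$
s_{jk}=t_{jk}/s_{jj}\le t'_{jk}/s'_{jj}=s'_{jk}\le0 .
$$

By induction, $S'$ exists and the inequalities hold throughout. The choice $w\equiv1$ is complete Cholesky factorization, for which $S$ exists. Hence a solution exists for all weights. □

*Proof of Theorem 4.* Enlarging $P$, or replacing "or" by "and", can only decrease the weights. The lemma then compares the factors at positions retained by both. At any other position the second factor is zero and the first is nonpositive. Since $P=\emptyset$ gives $R_{\rm CHOL}$, this proves (a) and (b).

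The signs in the lemma give $U\le0$ and, by back substitution, $R^{-1}\ge0$. Theorem 1 now gives $N=UR^{-1}\le0$. Thus $F=-(N+N^T)$ is symmetric and nonnegative, with zero diagonal. Since $I-F=Q^TQ$ is positive definite, $|x^TFx|\le|x|^TF|x|<1$ for every unit vector $x$. This proves (c). □

## 5. Conclusion

For $A$ of full column rank, the equations of CIMGS are the identity $A^TA=R^T(Q^TQ)R$, with $Q^TQ$ split into its diagonal and its two triangular parts. The dropped entries are the components that IMGS did not remove. Condition (C) keeps them out of the equations at retained positions, and those equations are then the ones solved by IC.
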